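\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title[Comparison Complexity of the Sign Covariance]{The Comparison Complexity of Approximating the Bergsma-Dassios Sign Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well the sign covariance $t^*$ of $n$ observations without ties can be approximated by an algorithm that sees the data only through comparisons. With $bn$ comparisons on average, the smallest mean squared error is of order $2^{-b}/n^2$ under independence and $2^{-b}/n$ in the worst case. This holds for $b_0\le b\le 2\log_2(n)-b_0$, where $b_0$ is a constant, and each rate is attained without bias in $O(bn)$ expected time. Under independence and in a range of the same form, every nonconstant bivariate rank U-statistic obeys one of three such laws.
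\end{abstract}

\maketitle

\section{Introduction}

The sign covariance $\tau^*$ of \citet{bd} extends Kendall's $\tau$ to a measure that detects general dependence between two ordinal variables. Its empirical version $t^*$ is an average over all quadruples of observations. \citet{wdl} showed how to compute $t^*$ in $O(n^2\log n)$ time, \citet{hh} removed the logarithm, and for data without ties \citet{el} and \citet{ez} reached $O(n\log n)$. Each of these algorithms in effect sorts both coordinates. For very large samples, \citet{wdl} consider averaging $t^*$ over small random subsets instead, and their Table~3 records how much this inflates the variance under independence. That table leads to our question: for a given amount of work, how small can the inflation be?

In this paper we answer the question for algorithms that see ordinal data in the natural way, by comparing values. The least excess variance possible with $bn$ comparisons is of order $2^{-b}$ times the variance of $t^*$. Up to a constant, then, each further comparison per observation halves the excess, and no algorithm does better until it can nearly afford to sort both coordinates. As Section~\ref{sec:sub} shows, subsampling with subsets of fixed size has a relative excess of order $n/b$.

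Our main contribution is the lower bound. The closest earlier bounds that we know are of three kinds. \citet{hmm} bound the comparisons needed to evaluate inversion counts and the Mann--Whitney statistic exactly; their arguments use the fact that an adjacent transposition can change the answer, which is no obstacle to approximation. \citet{gss} and \citet{wmw} bound the cost of approximate sorting by counting possible outputs, which gives almost nothing when the output is one number. Finally, the theory of incomplete U-statistics \citep{janson} quantifies the loss from subsampling, but covers only averages of kernel values. We allow arbitrary adaptive and randomized algorithms, and obtain the exact exponent.

\subsection{Background and Setup}

A \emph{data set} is a list of points $z_i=(x_i,y_i)$, $1\le i\le n$, with no ties in either coordinate. Four points are \emph{concordant} if the two leftmost are the two lowest or the two highest. With $N_c$ the number of concordant quadruples, Equation (2.1) of \citet{wdl} gives
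\begin{equation}\label{eq:tstar}
t^*=N_c\Big/\binom n4-\frac13 .
\end{equation}

An \emph{algorithm} learns about the data only by asking whether $x_i<x_j$ or whether $y_i<y_j$. It may use random numbers and perform any other computation, and it returns a real number $A$. We call it \emph{unbiased} for a statistic if, on every data set, the mean of $A$ equals that statistic. \emph{Under independence} means that the data $Z_i=(X_i,Y_i)$ are i.i.d.\ with independent continuous coordinates, which we take to be uniform on $[0,1)$. Running times count arithmetic operations and random draws at unit cost. Logarithms are to base 2, and $c,C$ denote positive constants that may change from line to line.

\begin{thm}\label{thm:main}
There are constants $c,C,b_0>0$ such that the following holds whenever $b_0\le b\le 2\log n-b_0$.
\begin{enumerate}[(i)]
\item Under independence, any algorithm making at most $bn$ comparisons in expectation has $\E(A-t^*)^2\ge c\,2^{-b}/n^2$.
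\item Any algorithm making at most $bn$ comparisons in expectation on every data set has $\E(A-t^*)^2\ge c\,2^{-b}/n$ on some data set.
\end{enumerate}
In each case a matching upper bound, with $C$ in place of $c$, is achieved by an unbiased algorithm which, in expectation on every data set, makes at most $bn$ comparisons and takes $O(bn)$ time.
\end{thm}

Under independence $t^*$ has standard deviation of order $1/n$. By part (i), a root mean squared error of $\epsilon/n$ costs
\[
2n\log(1/\epsilon)+O(n)
\]
comparisons for $1/n\le\epsilon\le1$. In particular, exact computation requires $2n\log n-O(n)$ comparisons on average, so that sorting both coordinates is optimal even in the leading constant.

We obtain part (i) from a general result. Let $h$ be a nonconstant symmetric function of $k$ points that depends only on the ordering of their $x$ values and of their $y$ values. Its \emph{rank U-statistic} $U_n$ is the average of $h$ over all $k$-subsets of the data. Under independence, let
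\[
h_r(z_1,\dots,z_r):=\E\, h(z_1,\dots,z_r,Z_{r+1},\dots,Z_k),
\]
and let $d$ be the least $r$ for which $h_r$ is nonconstant. Then $\Var U_n$ is of order $n^{-d}$; see \citet[Chapter 5]{serfling} for this and for the Hoeffding decomposition.

Fixing the order of the $x$ values and of the $y$ values of some points defines a \emph{cell}. On each cell $h_d$ is a polynomial, because each placement of the $k-d$ random points among the given ones has polynomial probability \citep[cf.][]{ezpat}. Put $\alpha=1$ if $h_d$ jumps across a hyperplane $x_i=x_j$, that is, if the polynomials of two cells differ on a common facet in such a hyperplane. Otherwise $h_d$ is Lipschitz in its $x$ values and we put $\alpha=2$. Define $\beta$ in the same way for the $y$ values, and let
\[
\phi_n(b):=\begin{cases}
2^{-b}&\text{if }\alpha=\beta=2,\\
\min(2^{-2b/3},\,n^24^{-b})&\text{if }\alpha\ne\beta,\\
2^{-b/2}&\text{if }\alpha=\beta=1.
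\end{cases}
\]

\begin{thm}\label{thm:general}
There are $c,C,b_0>0$, depending only on $h$, such that for $b_0\le b\le2\log n-b_0$ and under independence,
\[
c\,n^{-d}\phi_n(b)\le\inf\E(A-U_n)^2\le C\,n^{-d}\phi_n(b),
\]
the infimum being over algorithms with at most $bn$ expected comparisons. The upper bound is achieved by an unbiased algorithm that keeps this budget on every data set.
\end{thm}

For $t^*$, Lemmas 3.2 and 4.3 of \citet{nwd} state that $h_1=0$ and $h_2=6\psi(x_1,x_2)\psi(y_1,y_2)$, where $\psi(u,v)=\frac12(u^2+v^2)-\max(u,v)+\frac13$. Hence $d=\alpha=\beta=2$. The first case also contains every statistic with $d=1$, such as Kendall's $\tau$, as well as those of Hoeffding and of Blum, Kiefer and Rosenblatt, whose $h_2$ is a multiple of the one above \citep{dhs}.

The other cases occur too. Let $o(x)=\sign(x_2-x_1)+\sign(x_3-x_2)+\sign(x_1-x_3)$ and $\sigma(u,v)=\sign(v-u)-2(v-u)$. The circular correlation of \citet{fl} has kernel $o(x)o(y)$, so $h_1=0$, $h_2=\sigma(x_1,x_2)\sigma(y_1,y_2)$ and $\alpha=\beta=1$. Symmetrizing
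\[
o(x)\big[I(y_4<y_1)I(y_5,y_6<y_2)-I(y_4<y_2)I(y_5,y_6<y_1)\big]
\]
gives $h_1=0$ and an $h_2$ equal to $\sigma(x_1,x_2)$ times a nonzero polynomial in $y_1,y_2$, so that $\alpha\neq\beta$.

Exchanging the coordinates if necessary, we assume $\alpha\ge\beta$. The best division of the budget will be $\lambda$ comparisons per observation for $x$ and $\mu$ for $y$, where $\mu:=\min(\alpha b/(\alpha+\beta),\log n)$ and $\lambda:=b-\mu$. For $0\le b\le 2\log n$ one checks that
\begin{equation}\label{eq:split}
\phi_n(b)=2^{-\alpha\lambda},\qquad \frac b3\le\lambda\le\frac b2,\qquad \beta\mu\le\alpha\lambda\ \text{ with equality if }\mu<\log n .
\end{equation}

\subsection{A Preliminary Lemma}

An interval of \emph{level} $\ell\geq 0$ is one of the dyadic intervals $[j2^{-\ell},(j+1)2^{-\ell})\subseteq[0,1)$. Let $V_{i,\ell}$ be the variance of $U_n$ when $X_i$ is redrawn uniformly from the level $\ell$ interval containing it and all other coordinates are held fixed. This is a function of the data alone. An adaptive algorithm might hope to save work on points where it is unusually small. The next lemma says that such points are rare.

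\begin{lem}\label{lem:small}
There are $C,\gamma>0$ such that, under independence and for all $n\ge k$, $1\leq i\le n$, $\ell\ge0$ and $\epsilon>0$,
\[
\P\big(V_{i,\ell}\le\epsilon\, n^{-d-1}2^{-\alpha\ell}\big)\le C\,(\epsilon+2^\ell/n)^\gamma .
\]
The constants depend only on $k$, an upper bound for $|h|$, and the function $h_d-\E h$. The same holds for the $y$ coordinate with $\beta$ in place of $\alpha$.
\end{lem}

The proof involves no algorithms, and we give it in Appendix~\ref{sec:small}. Sections~\ref{sec:lower} and~\ref{sec:upper} prove Theorems~\ref{thm:general} and~\ref{thm:main}(i), and Appendix~\ref{sec:worst} proves Theorem~\ref{thm:main}(ii).

\section{The Lower Bound Under Independence}\label{sec:lower}

Given the outcomes of an algorithm's comparisons, the observations are dependent in a complicated way. We restore independence by also revealing the leading binary digits of every coordinate, and show that the number of digits needed exceeds the number of comparisons by only $O(n)$ on average.

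Consider first a deterministic algorithm. We may assume that it never repeats a comparison, so it is a finite binary tree. Call $j$ a \emph{neighbor} of $i$ if the run compares $x_i$ with $x_j$. Let $J_i$ be the largest dyadic interval that contains $x_i$ but no $x_j$ with $j$ a neighbor of $i$, and let $\ell_i$ be its level. Define $J_i'$ and $\ell_i'$ likewise for the $y$ values, and call $\prod_iJ_i\times J_i'$ the \emph{box} of the data set.

Dyadic intervals are a familiar device in adversary arguments \citep{bcr}. Part (ii) below uses the transfer map of \citet{stanley}, and is an entropy estimate of the kind developed by \citet{kk} and \citet{yao}; see also \citet{cjr}. We give a proof because we need the leading constant to be 1.

\begin{lem}\label{lem:box}
Let a deterministic algorithm make $N$ comparisons. Under independence,
\begin{enumerate}[(i)]
\item the box determines the output, and given the box the data are uniform on it;
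\item $\sum_i\E(\ell_i+\ell_i')\le\E N+12n$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Dyadic intervals are nested or disjoint, so $J_i$ and $J_j$ are disjoint for neighbors $i,j$, and likewise for $y$. Every data set in the box therefore produces the same run. If $\ell_i>0$, then the parent of $J_i$ contains $x_j$ for some neighbor $j$. As $J_j$ is disjoint from $J_i$, the parent contains all of $J_j$. Thus $J_i$ remains maximal when the data move within the box. It follows that all data sets in a box have that same box, which proves (i).

(ii) Condition on the leaf reached. The vectors $(X_i)$ and $(Y_i)$ are then independent and uniform on convex polytopes $P$ and $P'$, and the leaf has probability $\vol(P)\vol(P')$. Let $g_i$ be the distance from $x_i$ to the nearest neighboring value below it, or to $0$ if there is none. Let $g_i^+$ be the distance to the nearest one above it, or to $1$. Then $\ell_i\le1-\log\min(g_i,g_i^+)$. Given the other coordinates, $X_i$ is uniform on an interval of length $g_i+g_i^+$, so $\min(g_i,g_i^+)$ has the law of $g_i/2$. Hence
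\begin{equation}\label{eq:level}
\E\,\ell_i\le2-\E\log g_i .
\end{equation}

List the indices in an order consistent with the comparisons. Each $g_i$ is $x_i$ minus a function of earlier coordinates, so $x\mapsto g$ is injective and preserves volume. The differential entropy of $g$ is therefore $\log\vol(P)$. Entropy is subadditive, and the exponential law maximizes it among nonnegative variables of given mean, so
\begin{equation}\label{eq:entropy}
\log\vol(P)\le\sum_i\log(e\,\E g_i).
\end{equation}

As $g_i$ is concave on $P$, the function $S(t)=\P(g_i>t)$ is a marginal of the indicator of a convex set, up to a constant factor, and is thus log-concave \citep{prekopa}. We have $S(0)=1$, and by continuity $S(t_0)=1/e$ for some $t_0>0$. For $t\ge t_0$ log-concavity gives $S(t)\le e^{-t/t_0}$, whence $\E g_i\le(1+1/e)t_0$. For $t\le t_0$ it gives $1-S(t)\le 1-e^{-t/t_0}\le t/t_0$, whence $\E\log g_i\ge\log(t_0/e)$. Therefore $\log(e\,\E g_i)\le\E\log g_i+4$, and \eqref{eq:level} and \eqref{eq:entropy} yield
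\[
\sum_i\E\,\ell_i\le6n-\log\vol(P).
\]
Add the same bound for $y$ and average over leaves. The result is $12n$ plus the entropy of the leaf, which is at most $\E N$ by Kraft's inequality.
\end{proof}

We next bound the error in terms of the levels. Let $F=\sum_SF_S$ be the orthogonal decomposition of a function of independent variables, with $F_S$ depending only on those indexed by $S$ \citep{es}. If $F$ is a sum of functions of at most $k$ variables, then $F_S=0$ for $|S|>k$. Writing $\Var_i$ for the variance over the $i$th variable alone, we get
\[
\sum_i\E\Var_iF=\sum_S|S|\,\E F_S^2\le k\Var F .
\]
By Lemma~\ref{lem:box}(i) we may apply this to $U_n$ conditionally on the box and on all $Y_i$, with the result that
\begin{equation}\label{eq:es}
\sum_i\E\,V_{i,\ell_i}\le k\,\E(A-U_n)^2 .
\end{equation}

The levels $\ell_i$ depend on the data, so Lemma~\ref{lem:small} does not apply to $V_{i,\ell_i}$ directly. Let $c_1>0$ be small and let $K$ be a large integer. For an integer $0\le L\le\log n-K$, put $v=c_1n^{-d-1}2^{-\alpha L}$. On every data set,
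\begin{equation}\label{eq:pointwise}
L-\ell_i\le\frac{V_{i,\ell_i}}v+\sum_{j=1}^Lj\,I(V_{i,L-j}<jv).
\end{equation}
Indeed, if $j=L-\ell_i$ is positive, then either the first term is at least $j$ or the $j$th indicator equals 1. The sum in \eqref{eq:pointwise} does not involve the algorithm. By Lemma~\ref{lem:small} its mean is at most
\[
C\sum_{j\ge1}j\,\big(c_1j2^{-\alpha j}+2^{-K-j}\big)^\gamma\le C(c_1+2^{-K})^\gamma\sum_{j\ge1}j\,(j2^{-j})^\gamma ,
\]
and we fix $c_1$ and $K$ so that this is at most $1/2$. The same argument applies to $y$ with an integer $0\le L'\le\log n-K$ and $v'=c_1n^{-d-1}2^{-\beta L'}$. Summing \eqref{eq:pointwise} over $i$ and over both coordinates, and using Lemma~\ref{lem:box}(ii) and \eqref{eq:es}, we find
\begin{equation}\label{eq:key}
n(L+L'-13)\le\E N+k\Big(\frac1v+\frac1{v'}\Big)\E(A-U_n)^2 .
\end{equation}
Averaging over the random numbers extends \eqref{eq:key} to randomized algorithms.

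Now suppose $\E N\le bn$, and choose $L'=\min(\lceil\mu\rceil,\lfloor\log n\rfloor-K)$ and $L=\lceil b\rceil+14-L'$. Since $\mu\le\log n$, we have $\mu-K-1\le L'\le\mu+1$ and so $0\le L\le\lambda+K+16$. Because $\lambda\le\log n-b_0/2$ and $\log n\ge b_0$, both choices are admissible once $b_0\ge4K+32$. Then \eqref{eq:key} and \eqref{eq:split} give
\[
\E(A-U_n)^2\ge\frac{n\min(v,v')}{2k}\ge c\,n^{-d}\min(2^{-\alpha\lambda},2^{-\beta\mu})=c\,n^{-d}\phi_n(b).
\]
This is the lower bound of Theorem~\ref{thm:general}. Its constants depend on $h$ only through the quantities listed in Lemma~\ref{lem:small}.

\section{A Matching Algorithm}\label{sec:upper}

The lower bound suggests learning a fixed number of leading digits of each coordinate. This amounts to binning, which has been used for rank correlations by \citet{xiao}. We remove the resulting bias by the randomized telescoping sum of \citet{rg}.

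We first need to form bins economically. Suppose that $2^\ell\le n$ and that $n$ numbers are to be cut into blocks at no more than $2^\ell$ prescribed ranks. This can be done with
\begin{equation}\label{eq:select}
n\ell+O(n)\ \text{ comparisons and }\ O(n\ell+n)\ \text{ time, in expectation;}
\end{equation}
see \citet{kmms} for more general results. Choose $2^\ell-1$ pivots at random, merge-sort them, and place the other numbers by binary search. This takes at most $n\ell$ comparisons. The gap between pivots that contains a given rank has expected size $O(n2^{-\ell})$, so all cuts can be made by linear-time selection \citep{bfprt} at expected total cost $O(n)$.

The algorithm generates two independent sorted samples of $n$ uniform numbers, $\xi_{(1)}<\dots<\xi_{(n)}$ and $\eta_{(1)}<\dots<\eta_{(n)}$. We identify the observation having ranks $(r,s)$ with the \emph{virtual point} $(\xi_{(r)},\eta_{(s)})$. This does not change $U_n$, and under independence the virtual points are i.i.d.\ uniform.

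Let $M=\lceil\log n\rceil$. To \emph{locate} a coordinate to level $\ell<M$ is to find the level $\ell$ interval of that coordinate for every virtual point, and to locate it to a level $\ell\ge M$ is to find the virtual values exactly. For $\ell<M$ the cost is given by \eqref{eq:select}. Each further level takes $O(n)$ expected time and comparisons. Below level $M$ we make one selection in each block, and to reach level $M$ we sort the blocks, whose sizes are binomial with mean at most 2. Thus \eqref{eq:select} also bounds the cost for $\ell=M$.

Set $\ell=\lfloor\lambda\rfloor-K'$ and $\ell'=\lceil\mu\rceil$, where $K'$ is a large integer. By \eqref{eq:split}, $0\le\ell\le\ell'\le M$ if $b_0\geq 3K'$. With $x$ located to level $\ell+j$ and $y$ to level $\ell'+j$, let $T_j$ be the mean of $U_n$ when each virtual coordinate not known exactly is drawn independently and uniformly from its interval. No further comparisons are needed to find $T_j$, and $T_{M-\ell}=U_n$.

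\begin{algorithm}[ht]
\caption{Unbiased approximation of $U_n$.}\label{alg}
\begin{algorithmic}[1]
\State Generate the two sorted uniform samples
\State Locate $x$ to level $\ell$ and $y$ to level $\ell'$
\State $A\gets T_0$
\State Draw an independent integer $H\ge0$ with $\P(H\ge j)=2^{-j/2}$
\For{$j=1,\dots,\min(H,M-\ell)$}
\State Locate $x$ to level $\ell+j$ and $y$ to level $\ell'+j$
\State $A\gets A+2^{j/2}(T_j-T_{j-1})$
\EndFor
\State \Return $A$
\end{algorithmic}
\end{algorithm}

Averaging over $H$ makes the sum in Algorithm~\ref{alg} telescope to $U_n$, so the algorithm is unbiased. Since $\E H<\infty$, its expected number of comparisons on any data set is at most $n(\ell+\ell'+C)$, which is at most $bn$ for $K'\ge C+1$.

To bound the error under independence, fix $j$ and let $w,w'$ be the lengths of the intervals for the two coordinates, with length $0$ for a coordinate known exactly. The difference $U_n-T_j$ is a U-statistic in the virtual points whose kernel $g$ is $h$ minus its average over the intervals. Likewise $g_r$ is $h_r$ minus its average, so $g_r=0$ for $r<d$. The variance formula for U-statistics then gives
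\[
\E(U_n-T_j)^2\le Cn^{-d}\,\E g_d^2+Cn^{-d-1}\,\E g^2 .
\]
The kernel $g$ vanishes unless two points share an interval, so $\E g^2\le C(w+w')$. A nonzero length exceeds $1/n$, and so $w/n\le w^\alpha$ and $w'/n\le (w')^\beta$. Next, redrawing the $x$ values in their intervals changes $h_d$ by $O(w)$, unless $\alpha=1$ and two of them share an interval, which has probability $O(w)$. Treating $y$ in the same way shows that $\E g_d^2\le C(w^\alpha+(w')^\beta)$. If $w'\neq0$ then $\mu<\log n$, so \eqref{eq:split} yields
\begin{equation}\label{eq:Tj}
\E(U_n-T_j)^2\le Cn^{-d}\phi_n(b)\,2^{-j}.
\end{equation}
Finally, $A-U_n=\sum_{j=1}^{M-\ell}\big(2^{j/2}I(H\ge j)-1\big)(T_j-T_{j-1})$, and the triangle inequality in $L^2$ gives
\[
\|A-U_n\|_2\le C\sqrt{n^{-d}\phi_n(b)}\,\sum_{j\ge1}2^{j/4}2^{-j/2}.
\]
This completes the proof of Theorem~\ref{thm:general}.

It remains to bound the running time for $t^*$. If $\ell'+j\le\frac18\log n$, then the intervals form a grid of at most $n^{1/4}$ rectangles. We find $T_j$ in $O(n)$ time by counting the points in each rectangle and summing over quadruples of rectangles. Otherwise $\log n=O(b+j)$, and we replace $T_j$ by the value of $t^*$ for a single random draw of the coordinates from their intervals. The algorithm of \citet{ez} computes this in $O(n\log n)$ time without consulting the data. The replacement doubles the left side of \eqref{eq:Tj} and preserves $T_{M-\ell}=t^*$, so the analysis above still applies. The expected time is $O\big(\sum_{j\geq0}2^{-j/2}(b+j)n\big)=O(bn)$, and Theorem~\ref{thm:main}(i) follows.

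\section{Comparison With Subsampling}\label{sec:sub}

For an unbiased algorithm, $\Var A=\Var t^*+\E(A-t^*)^2$. Theorem~\ref{thm:main}(i) therefore says that, under independence and in the stated range of $b$, the best possible \emph{relative variance} $\Var A/\Var t^*$ of such an algorithm is $1+\Theta(2^{-b})$.

This is the ratio reported in Table~3 of \citet{wdl} for the average of $t^*$ over $B$ independent random subsets of size $m$. If $v_n$ denotes the variance of $t^*$ under independence at sample size $n$, the law of total variance shows that the ratio equals
\[
1+\frac1B\Big(\frac{v_m}{v_n}-1\Big).
\]
For $n=1000$, $m=30$ and $B=200$, the variances in Remark 3.3 of \citet{nwd} make this $8.12$, close to the simulated $8.24$ in that table. If $m$ is fixed and each subset is processed separately, a budget of $bn$ comparisons allows $B=\Theta(bn)$, and the ratio is $1+\Theta(n/b)$. To bring it below $1+\epsilon$ for a fixed $\epsilon>0$ then takes on the order of $n^2$ subsets, whereas Algorithm~\ref{alg} does so in $O(n)$ expected time. On the other hand, no unbiased algorithm with $O(n)$ expected comparisons has a relative variance tending to 1.

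\section{Conclusion}

We have found, up to constant factors in the error, how the accuracy of an approximation to $t^*$ depends on the number of comparisons. The lower bound rests on two facts: comparisons can be exchanged for binary digits one for one, apart from $O(n)$ (Lemma~\ref{lem:box}), and few digits are unimportant to the statistic (Lemma~\ref{lem:small}). It applies in particular to algorithms that also accept ties. It does not apply to algorithms that are handed the ranks or that do arithmetic on the observed values, and we have not tried to optimize the constants.

\appendix

\section{Modifications for the Worst Case}\label{sec:worst}

We prove Theorem~\ref{thm:main}(ii), starting with the lower bound. Split $n=n_1+n_2$ with $|n_1-n_2|\le1$. Independently draw $n_1$ points uniformly from $[0,1)^2$ and $n_2$ points uniformly from $[1,2)^2$. For some $s\in\{1,2\}$, the expected number of comparisons within group $s$ is at most $bn_s$. As $t^*$ is invariant under a half turn of the plane, we may assume $s=1$.

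A quadruple with two points in each group is concordant. One with exactly three points in the first group is concordant if and only if the rightmost of these three is also the highest of them. Let $g$ be the indicator of this property of a triple, and let $G$ and $t_1^*$ be the average of $g$ and the sign covariance in the first group. By \eqref{eq:tstar},
\[
t^*=\frac{n_2\binom{n_1}3}{\binom n4}\Big(G+\frac{n_1-3}{4n_2}\,t_1^*\Big)+F,
\]
where $F$ depends only on the second group and the leading factor tends to $1/4$. The expression in parentheses is a rank U-statistic of order 4 with kernel bounded by 2. The kernel of $t^*$ has first projection zero, so this statistic has $h_1-\E h=\frac34(g_1-\frac13)$, where
\[
g_1(x,y)=x^2y^2+\tfrac12(1-x^2)(1-y^2).
\]
Thus $d=1$, $\alpha=\beta=2$, and the constants of Section~\ref{sec:lower} do not depend on $n$. We obtain an algorithm for this statistic by generating the second group internally, running the given algorithm, subtracting $F$ and rescaling. After enlarging $b_0$, Section~\ref{sec:lower} gives $\E(A-t^*)^2\ge c\,2^{-b}/n$ for the random data set, and hence for some fixed one.

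For the upper bound, let $\ell=\lfloor b/2\rfloor-K'$ and use \eqref{eq:select} to cut each coordinate into $2^\ell$ blocks whose sizes differ by at most one. For a quadruple $Q$, let $h(Q)\in\{\frac23,-\frac13\}$ be the kernel of $t^*$. If $\ell\le\frac18\log n$, let $\tilde h(Q)$ be its mean over all orderings within the blocks. Otherwise let $\tilde h(Q)$ be its value for one arbitrary such ordering of the whole sample. As in Section~\ref{sec:upper}, the average $\tilde T$ of $\tilde h$ over all quadruples can be computed in $O(bn)$ time.

Let $\nu(Q)$ be the number of pairs in $Q$ sharing an $x$ block plus the number sharing a $y$ block. Then $h(Q)=\tilde h(Q)$ when $\nu(Q)=0$. The average $p$ of $\nu$ is known from the block sizes and satisfies $0<p\le12\cdot2^{-\ell}$. We can draw $Q$ with probability proportional to $\nu(Q)$ by choosing a coordinate, a uniform pair sharing a block in that coordinate, and two further points. Draw $Q_1,\dots,Q_n$ independently in this way and return
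\[
A=\tilde T+\frac pn\sum_{s=1}^n\frac{h(Q_s)-\tilde h(Q_s)}{\nu(Q_s)} .
\]
On every data set, $\E A=t^*$ and $\Var A\le p^2/n\le C\,2^{-b}/n$. The expected time is $O(bn)$, and the expected number of comparisons is at most $2n\ell+Cn\le bn$ for large $K'$.

\section{Proof of Lemma~\ref{lem:small}}\label{sec:small}

We use two published inequalities.
\begin{enumerate}[(a)]
\item If $\zeta_1,\dots,\zeta_N$ are independent and symmetric with $\P(|\zeta_i|\ge v)\ge p$, then $\P(|\sum_i\zeta_i|\le t)\le Ct/(v\sqrt{Np})$ for $t\ge v>0$. This is a case of the Kolmogorov--Rogozin inequality \citep{rogozin}.
\item A nonzero polynomial $q$ of degree at most $D\geq 1$ on a unit cube satisfies $\vol\{|q|\le t\|q\|_2\}\le C_Dt^{1/D}$ for $t>0$ \citep{cw}.
\end{enumerate}
For a function $f$ of $m$ points, let $\Delta f$ be the function of $m$ pairs of points given by
\[
\Delta f\big((u_1^0,u_1^1),\dots,(u_m^0,u_m^1)\big):=\sum_{e\in\{0,1\}^m}(-1)^{e_1+\dots+e_m}f(u_1^{e_1},\dots,u_m^{e_m}).
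\]
We begin with an auxiliary lemma, based on the decoupling method of \citet{ctv}.

\begin{lem}\label{lem:dec}
Let $f$ be a symmetric function of $m\ge1$ points, let $S$ be its sum over all $m$-subsets of $n'\ge m$ i.i.d.\ uniform points, and put $N=\lfloor n'/m\rfloor$. Let $B_1,\dots,B_m\subseteq[0,1]^4$ have volumes $p_a>0$, and suppose that $|\Delta f|\ge v>0$ on at least half of $B_1\times\dots\times B_m$. If $\rho\ge\max_a(Np_a)^{-1/2}$, then
\[
\P\Big(|S|<2^{-m}v\prod_{a=1}^m\big(\rho\sqrt{Np_a}\big)\Big)\le C_m\,\rho^{1/2^m}.
\]
\end{lem}

\begin{proof}
Form $m$ disjoint groups of $N$ points and take an independent copy of each. Let $W_{a,i}$ be the pair consisting of the $i$th point of group $a$ and its copy. Choosing the original or the copy of each group gives $2^m$ versions of $S$. By $m$ applications of the Cauchy--Schwarz inequality, all are less than $t$ in absolute value with probability at least $\P(|S|<t)^{2^m}$. In their alternating sum, every term that misses a group cancels. Hence $\P(|S|<t)^{2^m}\le\P(|F_m|<2^mt)$, where for $0\le a\le m$ we write
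\[
F_a(w_{a+1},\dots,w_m)=\sum_{i_1,\dots,i_a}\Delta f(W_{1,i_1},\dots,W_{a,i_a},w_{a+1},\dots,w_m).
\]

Put $v_a=v\prod_{j\le a}(\rho\sqrt{Np_j})$ and $\pi_a=4^{-a}/2$. Let $E_a$ be the event that $|F_a|\ge v_a$ on a fraction at least $\pi_a$ of $B_{a+1}\times\dots\times B_m$. Then $E_0$ is certain, and $E_m$ means that $|F_m|\ge v_m$.

Condition on the first $a-1$ groups and their copies, and suppose $E_{a-1}$ holds. For a fraction at least $\pi_{a-1}/2$ of the tuples $(w_{a+1},\dots,w_m)$, we have $|F_{a-1}|\ge v_{a-1}$ for a fraction at least $\pi_{a-1}/2$ of the $w_a\in B_a$. At each such tuple, $F_a$ is a sum of $N$ independent terms, which are symmetric because exchanging the points of a pair reverses the sign of $\Delta f$. By (a), $|F_a|<v_a$ there with probability at most $C_m\rho$. By Markov's inequality, this happens at more than half of these tuples with probability at most $2C_m\rho$, and otherwise $E_a$ holds. Summing over $a$ gives $\P(|F_m|<v_m)\le2mC_m\rho$, as required.
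\end{proof}

We now prove Lemma~\ref{lem:small} in four steps. We may assume that $i=n$ and $\E h=0$. Write $w=2^{-\ell}$ and $m=d-1$.

\medskip
\noindent(i) \emph{Reduction to the leading term.}
Draw two independent uniform numbers from the level $\ell$ interval of $X_n$, and call them $\xi<\xi'$. Put $\eta=Y_n$ and $s=(\xi'-\xi)/w$. The triple $(\xi,s,\eta)$ is independent of $Z_1,\dots,Z_{n-1}$ and has density at most 2 on $[0,1]^3$, and $\xi'$ also has density at most 2. Moving the last point from $(\xi,\eta)$ to $(\xi',\eta)$ changes $U_n$ by $kW/n$, where $W$ is the U-statistic of $Z_1,\dots,Z_{n-1}$ with kernel
\[
\kappa=h(\,\cdot\,,(\xi',\eta))-h(\,\cdot\,,(\xi,\eta)).
\]
Given the data, this change has mean square $2V_{n,\ell}$. By Markov's inequality,
\begin{equation}\label{eq:VW}
\P(V_{n,\ell}\le t^2)\le2\,\P(k|W|/n\le2t).
\end{equation}

Condition on the triple. The projections $\kappa_r$ vanish for $r<m$, and
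\[
f:=\kappa_m=h_d(\,\cdot\,,(\xi',\eta))-h_d(\,\cdot\,,(\xi,\eta)).
\]
Also $\kappa=0$ unless one of its arguments has its $x$ value between $\xi$ and $\xi'$, so $\E\kappa^2\le Cw$. Let $S$ be the sum of $f$ over the $m$-subsets of $Z_1,\dots,Z_{n-1}$, with $S=f$ if $m=0$. The Hoeffding decomposition gives
\[
W=\binom{k-1}m\binom{n-1}m^{-1}S+R,\qquad \E R^2\le Cw\,n^{-m-1}.
\]
For $\theta\ge(nw)^{-1/4}$, Chebyshev's inequality gives $\P(|R|>\theta n^{-m/2}w^{\alpha/2})\le C\theta^2$. We will show that, for some $\gamma'>0$,
\begin{equation}\label{eq:goal}
\P\big(|S|\le\theta\,n^{m/2}w^{\alpha/2}\big)\le C\theta^{\gamma'}\qquad\text{whenever }\theta\ge(nw)^{-1/4}.
\end{equation}
Taking $\theta$ to be a constant multiple of $\max(\sqrt\epsilon,(nw)^{-1/4})$ and using \eqref{eq:VW} then proves the lemma. In proving \eqref{eq:goal} we may assume $\theta<1$.

\medskip
\noindent(ii) \emph{An ordering on which $\Delta f$ is nonzero.}
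Let $u$ denote the $2m$ points $u_a^e$, and put $G(u;x,y)=\Delta[h_d(\,\cdot\,,(x,y))](u)$. Then $G$ is a polynomial on each cell of these $2m+1$ points, and $\Delta f(u)=G(u;\xi',\eta)-G(u;\xi,\eta)$. Since $h_r=0$ for $r<d$, averaging $G$ over $u_1^1,\dots,u_m^1$ returns $h_d(u_1^0,\dots,u_m^0,(x,y))$. There are two cases.

\emph{Case $\alpha=2$.} Here $G$ is continuous in $x$. If $\partial G/\partial x$ vanished on every cell, then $h_d$ would not depend on its last $x$ value, nor, by symmetry, on any $x$ value. It would equal $\E[h\mid Y_1,\dots,Y_d]$, which is zero because the ranking of $k$ points is uniform given their $y$ values. This contradicts the choice of $d$, so $\partial G/\partial x$ is a nonzero polynomial on some cell. Let $\mathcal O$ be the ordering of that cell, with $x$ replaced by two adjacent values $\xi<\xi'$.

\emph{Case $\alpha=1$.} Here $m\ge1$. By symmetry $h_d$ jumps as $x$ crosses the first coordinate of $u_1^0$. This jump is an average of jumps of $G$, so the jump of $G$ is a nonzero polynomial on some facet of that kind. Let $\mathcal O$ be the ordering of that facet, with $\xi$ placed immediately before the first coordinate of $u_1^0$ and $\xi'$ immediately after it.

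In both cases there is a fixed polynomial $Q$ such that, on $\mathcal O$,
\begin{equation}\label{eq:Q}
\Delta f(u)=(\xi'-\xi)^{\alpha-1}Q(u,\xi,\xi',\eta).
\end{equation}
When $[\xi,\xi']$ shrinks to a point, $Q$ becomes the nonzero derivative or jump just found.

\medskip
\noindent(iii) \emph{A product set on which $\Delta f$ is large.}
For $m\ge1$, cut each of $[0,\xi]$, $[\xi',1]$, $[0,\eta]$ and $[\eta,1]$ into $2m$ equal parts. Assign parts to the $4m$ coordinates of $u$ by a fixed rule that enforces $\mathcal O$, except that the first coordinate of $u_1^0$ receives $[\xi,\xi']$ when $\alpha=1$. This defines a product $B_1\times\dots\times B_m$, which we parametrize affinely, coordinate by coordinate, by $\omega\in[0,1]^{4m}$. For $m=0$ there is no $\omega$.

In these variables $Q=q(\omega,\xi,ws,\eta)$ for a fixed polynomial $q$. Moreover $q(\omega,\xi,0,\eta)\not\equiv0$, since for $\xi'=\xi$ the parametrization covers an open part of the cell or facet in step (ii). View $Q$ as a polynomial in $(\omega,\xi,s,\eta)$. Its degree is at most a constant $D\ge1$, and the coefficients of its monomials free of $s$ are not all zero and do not depend on $w$. Its $L^2$ norm on the unit cube is therefore bounded below uniformly in $w$. For an independent uniform $\omega$ and $0<\delta<1$, inequality (b) now gives $\P(|Q|<\delta)\le C\delta^{1/D}$.

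Call the triple \emph{good} if $\xi,1-\xi',s,\eta,1-\eta$ are all at least $\delta$, and $|Q|\ge\delta$ for at least half of all $\omega$. By Markov's inequality, the triple is good with probability at least $1-C\delta^{1/D}$. For a good triple, \eqref{eq:Q} shows that $|\Delta f|\ge v:=\delta^2w^{\alpha-1}$ on at least half of the product set, and
\[
p_1\ge c\,\delta^4w^{2-\alpha},\qquad p_a\ge c\,\delta^4\quad(a\ge2).
\]

\medskip
\noindent(iv) \emph{Choice of parameters.}
Take $\delta=\theta^{1/(4m+4)}$ and condition on a good triple. If $m=0$, then $\alpha=2$ and $|S|\ge\delta^2w>\theta w$, which proves \eqref{eq:goal}. If $m\ge1$, apply Lemma~\ref{lem:dec} with $n'=n-1$ and $\rho=C_1\theta^{1/(2m)}$. Its hypothesis holds for a large constant $C_1$, because
\[
(Np_a)^{-1/2}\le C\delta^{-2}(nw)^{-1/2}\le C\theta^{7/4}.
\]
The threshold in its conclusion is at least
\[
c\,\delta^{2m+2}\rho^m\,n^{m/2}\,w^{\alpha-1+(2-\alpha)/2}=c\,C_1^m\,\theta\,n^{m/2}w^{\alpha/2},
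\]
which exceeds the threshold in \eqref{eq:goal} when $C_1$ is large. The probability in \eqref{eq:goal} is thus at most $C\delta^{1/D}+C\rho^{1/2^m}\le C\theta^{\gamma'}$. Step (i) used only $k$ and a bound on $|h|$, and the later steps used only $h_d$, so the constants have the stated dependence. The proof for the $y$ coordinate is identical. \qed

\begin{thebibliography}{99}

\bibitem[Bergsma and Dassios(2014)]{bd}
W.~Bergsma and A.~Dassios. A consistent test of independence based on a sign covariance related to Kendall's tau. \emph{Bernoulli}, 20:1006--1028, 2014.

\bibitem[Blum et~al.(1973)]{bfprt}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan. Time bounds for selection. \emph{J. Comput. System Sci.}, 7:448--461, 1973.

\bibitem[Brodal et~al.(1996)]{bcr}
G.~S. Brodal, S.~Chaudhuri, and J.~Radhakrishnan. The randomized complexity of maintaining the minimum. \emph{Nordic J. Comput.}, 3:337--351, 1996.

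\bibitem[Carbery and Wright(2001)]{cw}
A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.

\bibitem[Cardinal et~al.(2019)]{cjr}
J.~Cardinal, G.~Joret, and J.~Roland. Information-theoretic lower bounds for quantum sorting. arXiv:1902.06473, 2019.

\bibitem[Costello et~al.(2006)]{ctv}
K.~P. Costello, T.~Tao, and V.~Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.}, 135:395--413, 2006.

\bibitem[Drton et~al.(2020)]{dhs}
M.~Drton, F.~Han, and H.~Shi. High-dimensional consistent independence testing with maxima of rank correlations. \emph{Ann. Statist.}, 48:3206--3227, 2020.

\bibitem[Efron and Stein(1981)]{es}
B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem[Even-Zohar(2020a)]{ez}
C.~Even-Zohar. independence: Fast rank tests. arXiv:2010.09712, 2020a.

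\bibitem[Even-Zohar(2020b)]{ezpat}
C.~Even-Zohar. Patterns in random permutations. \emph{Combinatorica}, 40:775--804, 2020b.

\bibitem[Even-Zohar and Leng(2021)]{el}
C.~Even-Zohar and C.~Leng. Counting small permutation patterns. In \emph{Proc. SODA}, 2021.

\bibitem[Fisher and Lee(1982)]{fl}
N.~I. Fisher and A.~J. Lee. Nonparametric measures of angular-angular association. \emph{Biometrika}, 69:315--321, 1982.

\bibitem[Giesen et~al.(2009)]{gss}
J.~Giesen, E.~Schuberth, and M.~Stojakovi\'c. Approximate sorting. \emph{Fund. Inform.}, 90:67--72, 2009.

\bibitem[Heller and Heller(2016)]{hh}
Y.~Heller and R.~Heller. Computing the Bergsma Dassios sign-covariance. arXiv:1605.08732, 2016.

\bibitem[Hu et~al.(2022)]{hmm}
I.~Hu, D.~van Melkebeek, and A.~Morgan. Lower bound techniques in the comparison-query model and inversion minimization on trees. arXiv:2211.12441, 2022.

\bibitem[Janson(1984)]{janson}
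S.~Janson. The asymptotic distributions of incomplete U-statistics. \emph{Z. Wahrsch. Verw. Gebiete}, 66:495--505, 1984.

\bibitem[Kahn and Kim(1995)]{kk}
J.~Kahn and J.~H. Kim. Entropy and sorting. \emph{J. Comput. System Sci.}, 51:390--399, 1995.

\bibitem[Kaligosi et~al.(2005)]{kmms}
K.~Kaligosi, K.~Mehlhorn, J.~I. Munro, and P.~Sanders. Towards optimal multiple selection. In \emph{Proc. ICALP}, 2005.

\bibitem[Nandy et~al.(2016)]{nwd}
P.~Nandy, L.~Weihs, and M.~Drton. Large-sample theory for the Bergsma-Dassios sign covariance. \emph{Electron. J. Stat.}, 10:2287--2311, 2016. Numbering as in arXiv:1602.04387.

\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem[Rhee and Glynn(2015)]{rg}
C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63:1026--1043, 2015.

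\bibitem[Rogozin(1961)]{rogozin}
B.~A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.}, 6:94--97, 1961.

\bibitem[Serfling(1980)]{serfling}
R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, New York, 1980.

\bibitem[Stanley(1986)]{stanley}
R.~P. Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.}, 1:9--23, 1986.

\bibitem[Wang et~al.(2015)]{wmw}
D.~Wang, A.~Mazumdar, and G.~W. Wornell. Compression in the space of permutations. \emph{IEEE Trans. Inform. Theory}, 61:6417--6431, 2015.

\bibitem[Weihs et~al.(2016)]{wdl}
L.~Weihs, M.~Drton, and D.~Leung. Efficient computation of the Bergsma-Dassios sign covariance. \emph{Comput. Statist.}, 31:315--328, 2016. Numbering as in arXiv:1504.00964.

\bibitem[Xiao(2017)]{xiao}
W.~Xiao. An online algorithm for nonparametric correlations. arXiv:1712.01521, 2017.

\bibitem[Yao(2004)]{yao}
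A.~C.-C. Yao. Graph entropy and quantum sorting problems. In \emph{Proc. STOC}, pages 112--117, 2004.

\end{thebibliography}
\end{document}
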